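\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Wk}{Wick}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sE}{\mathsf E}
\newcommand{\sm}{\mathsf m}
\newcommand{\sk}{\mathsf c}
\newcommand{\one}{\mathbf 1}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
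\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\heta}{\widehat\eta}
\newcommand{\hH}{\widehat H}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Quenched Strong Universality for\\
Transpose-Correlated Random Matrices with Two Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the norm of every fixed matrix-valued polynomial in deterministic
matrices and random matrices built from independent unordered-pair vectors,
assuming only that the entries are centered and have variance $O(1/n)$. Their
laws may vary with position and dimension. Whenever the matrices stay bounded,
their polynomial norms are asymptotic to those of a quenched free model, which
keeps the large entries and multiplies each remaining realized pair by its own
free semicircular variable. The conclusion holds almost surely under every
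coupling of the dimensions. The fourth-moment theorems of Xiang and Zhang
follow, and extend to continuous covariance kernels. For finitely many types,
under Lindeberg's condition and with vanishing entries, strong convergence to
the covariance-matched limit holds if and only if the realized row covariances
asymptotically lie in an explicit Hilbert--Schmidt unit ball. As an
application, any fixed number of independent centered Erd\H{o}s--R\'enyi
matrices of mean degree $b\log n$ converge strongly to a free semicircular
family exactly when $b\ge1/(\log4-1)$. We also identify the limit of every
polynomial norm below this threshold, and for entries of tail index four.
\end{abstract}

\noindent\textit{2020 Mathematics Subject Classification.} 60B20, 46L54, 05C80.

\noindent\textit{Keywords.} Strong convergence; universality; sparse random
matrices; heavy tails; nonbacktracking walks.

\section{Introduction}

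A tuple of random matrices converges strongly if the normalized trace and the
operator norm of each fixed noncommutative polynomial converge to those of a
limiting tuple of operators. The trace is an average over all rows, whereas the
norm can be changed by a single row. The moment assumptions in
strong-convergence theorems ensure that no such row occurs.

Xiang and Zhang \cite{XZ} study several matrices whose entries at $(i,j)$ and
$(j,i)$ form one random vector, independently over unordered pairs. Its law is
taken from a fixed finite list, according to the types of $i$ and $j$, and has
a finite fourth moment. They prove strong convergence, jointly with
deterministic companions, to a covariance-matched free Gaussian family. The
convergence is almost sure for corners of one infinite array, and holds in
probability for triangular arrays. Without their hypotheses this limit can be
wrong for two reasons. Heavier tails produce normalized entries of order one.
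Laws that depend on $n$, as in sparse graphs, can produce rows of the wrong
length although every entry is small. Our aim is a theorem that accounts for
both effects.

\subsection*{Main contribution}

Theorem~\ref{thm:main} removes the fourth moment, the finite list of laws, the
convergence of the companions, and the dependence on the coupling. It compares
the matrices with a free model built from their \emph{realized} entries. The
only distributional assumptions are independence over pairs, centering, and a
variance bound $O(1/n)$. The exceptional probability is smaller than every
power of $n$.

The model can be analyzed explicitly. Theorem~\ref{thm:profile}(a) contains
both main theorems of \cite{XZ}. It also allows continuous covariance kernels
and position-dependent laws, which were left open there.
Theorem~\ref{thm:profile}(b) replaces the moment assumption by a necessary and
sufficient condition. For example, take uncorrelated Hermitian matrices
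$X_1,\dots,X_d$ with vanishing entries of variance $1/n$ satisfying Lindeberg's
condition. They converge strongly to a free semicircular family if and only if
\[
 \limsup_{n\to\infty}\ \max_{i\le n}\ \sum_{k,l=1}^d
 \bigl|(X_kX_l)_{ii}-\delta_{kl}\bigr|^2\le1 .
\]
In particular, the rows need not concentrate. Theorem~\ref{thm:critical}
computes all polynomial norms for two ensembles in which the
covariance-matched limit can fail.

\subsection*{Relation to previous work}

Strong convergence was established for the GUE by Haagerup and
Thorbj{\o}rnsen \cite{HT}, with companions by Male \cite{Male}, and under a
fourth moment by Anderson \cite{And} and Belinschi--Capitaine \cite{BeC}.
General inhomogeneous models are treated by Bandeira--Boedihardjo--van Handel
\cite{BBvH} and Brailovskaya--van Handel \cite{BvH}. Operator-valued strong
limits of Gaussian models, including continuous profiles, are obtained in
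\cite{JLNP} using \cite{GK}. The Gaussian comparison of \cite{BvH}, on which
\cite{XZ} rests, applies to summands of norm $o((\log n)^{-2})$, and larger
entries could be retained in it by conditioning. The main difficulty here is
that we permit entries of any size $o(1)$ in the free part of the model. From
the scale $(\log n)^{-1/2}$ onward, comparison with the covariance-matched
Gaussian model is false.

For one sparse matrix, the outliers on that scale were located by
Alt--Ducatez--Knowles \cite{ADK} and Tikhomirov--Youssef \cite{TY}, who found
the constant $1/(\log4-1)$. For one Wigner matrix of tail index four, the
limiting law of the top eigenvalue is due to Diaconu \cite{Dia}.
Theorem~\ref{thm:critical} extends these norm limits to arbitrary polynomials
in several matrices. We are not aware of an earlier result for general
polynomials in either regime.

Several ideas in the proof are borrowed. Benaych-Georges, Bordenave and Knowles
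\cite{BBK} showed that nonbacktracking walks are insensitive to atypical rows.
Bordenave and Collins \cite{BoC} weighted such walks by a free resolvent to
prove strong convergence. The matrix we invert is a form of the Bethe Hessian
\cite{SKZ}, and the factorization in Lemma~\ref{lem:free} is in the spirit of
Lehner \cite{Leh}. Approximate Cuntz--Toeplitz relations for matrices of
creation operators are exploited by Shlyakhtenko \cite{Shl26} and, for Gaussian
series, by Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW}.
Lemma~\ref{lem:creation}(a) is an analogue for Hoeffding decompositions. We
also use decoupling by random partitions \cite{dlPG} and the
Haagerup--Bo\.zejko inequality for Wick products \cite{Haa,Boz}.

\subsection*{Proof strategy}

Conditioning turns the large entries into companions, and linearization reduces
the problem to affine pencils. There are then three stages. First, we prove
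that a Bethe Hessian with an arbitrary, possibly dense, deterministic weight is
invertible. The proof uses a decreasing scale of norms, as in Ovsyannikov's
method, to control vertices of high degree in the Hoeffding expansion. Second,
we show that if the row norms have a reasonable chance of being bounded, then
at most $n^{1-\gamma}$ rows are atypical, for some $\gamma>0$. On these rows
every polynomial agrees with its quenched free expectation. Third, a spurious
eigenvector would have to avoid the atypical rows. A small deformation of the
Bethe Hessian would then be singular, contradicting the first stage.

Section~\ref{sec:results} states the results and Section~\ref{sec:tools}
collects deterministic tools. The three stages occupy
Sections~\ref{sec:nb}--\ref{sec:proof}. Section~\ref{sec:profiles} treats
covariance profiles, and Section~\ref{sec:consequences} treats the two critical
ensembles. Appendix~\ref{app:inputs} states the external inputs.

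\section{The pair model and main results}\label{sec:results}

The integers $d,m$ are fixed, and dependence on $n$ is usually suppressed. All
statements remain valid when $n$ runs through a subsequence. A sequence of
events is \emph{negligible} if its probability is $O(n^{-D})$ for every $D$. We
write $\tr$ for the normalized trace and $\norm X=\max_k\norm{X_k}$ for a
tuple. Strong convergence includes every fixed matrix amplification.

\subsection{Pair atoms and the quenched free family}

Let $X=(X_1,\dots,X_d)$ be random Hermitian $n\times n$ matrices, and put
$v_{ij}=(X_k(i,j))_{k\le d}\in\C^d$. We assume that
\begin{equation}\label{eq:model}
 (v_{ij})_{i<j}\ \text{are independent},\qquad \E v_{ij}=0,\qquad
 \E|v_{ij}|^2\le\sigma^2/n\quad(i<j),
\end{equation}
with $\sigma$ fixed. The diagonal is independent of these vectors and otherwise
arbitrary. The companions $A=(A_1,\dots,A_m)$ are deterministic Hermitian
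matrices with $\sup_n\norm A<\infty$. Non-Hermitian matrices and their
transposes are included by passing to their Hermitian real and imaginary parts,
which preserves independence over unordered pairs.

Fix any deterministic sequence $R_n\to0$. Call a pair $e=\{i,j\}$ \emph{large}
if $|v_{ij}|>R_n$. Let $S=(S_1,\dots,S_d)$ agree with $X$ on the diagonal and
on the large pairs, and have the entries
\[
 \mu_{ij}=\E\bigl[v_{ij}\bigm||v_{ij}|\le R_n\bigr]
\]
on the other pairs. Write $X_k-S_k=\sum_eZ_{k,e}$, where $Z_{k,e}$ is supported
on the two positions of $e$. With $(s_e)$ a standard free semicircular family
with trace $\tau$, the \emph{quenched free family} is
\begin{equation}\label{eq:quenched}
 \cX_k=S_k\otimes1+\sum_eZ_{k,e}\otimes s_e .
\end{equation}
We identify a matrix $b$ with $b\otimes1$. The norm of $\cX_k$ is at most
$\norm{S_k}$ plus twice the largest Euclidean row norm of $X_k-S_k$.

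\begin{theorem}[Quenched strong universality]\label{thm:main}
Assume \eqref{eq:model}. Fix $q\ge1$, an $M_q(\C)$-valued noncommutative
polynomial $Q$, and $K,\eps>0$. The event that
$\min\{\norm X,\norm{\cX}\}\le K$ and
\begin{equation}\label{eq:main}
 \bigl|\norm{Q(A,X)}-\norm{Q(A,\cX)}\bigr|
 +\bigl|\tr Q(A,X)-(\tr\otimes\tau)Q(A,\cX)\bigr|>\eps
\end{equation}
is negligible. Consequently, under any coupling of the dimensions, there is one
event of probability one on which both differences tend to zero, for all $q$
and $Q$, along every subsequence on which $X$ or $\cX$ is bounded.
\end{theorem}

\subsection{Covariance profiles and an exact criterion}

The \emph{profile hypothesis} consists of \eqref{eq:model} and the following.
\begin{enumerate}
\item The tuple $A$ converges strongly to generators $\mathsf a$ of a
$C^*$-algebra $\mathcal A$ with faithful trace $\varphi$, and
$A_1=\diag(\theta_1,\dots,\theta_n)$ has entries in a fixed compact set
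$\Theta\subset\R$.
\item There is a fixed continuous kernel $\Gamma:\Theta^2\to M_d(\C)_+$, with
$\Gamma(t,s)=\overline{\Gamma(s,t)}$, such that
$n\,\E v_{ij}v_{ij}^*=\Gamma(\theta_i,\theta_j)$ for $i\ne j$.
\item For every $\eps>0$,
$\max_i\sum_{j\ne i}\E|v_{ij}|^2\one_{\{|v_{ij}|>\eps\}}\to0$.
\end{enumerate}
Let $x=(x_1,\dots,x_d)$ be the $\mathcal A$-valued semicircular family with
covariance
\begin{equation}\label{eq:cov}
 \sE_{\mathcal A}[x_kyx_l]=f(\mathsf a_1),\qquad
 f(s)=\varphi\bigl(\Gamma_{kl}(s,\mathsf a_1)y\bigr),\qquad y\in\mathcal A .
\end{equation}

The \emph{finite-type case} is $\Theta=\{1,\dots,r\}$ with limiting type
proportions $\pi_a>0$. There we write $\Gamma^{ac}=\Gamma(a,c)$. For a vertex
$i$ of type $a$, define
\begin{equation}\label{eq:kappa}
 D_i^c=(\Gamma^{ac})^{-1/2}
 \Bigl(\sum_{j\ne i,\ \theta_j=c}v_{ij}v_{ij}^*-\pi_c\Gamma^{ac}\Bigr)
 (\Gamma^{ac})^{-1/2},\qquad
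 \kappa_i^2=\sum_{c=1}^r\frac{\norm{D_i^c}_{\rm HS}^2}{\pi_a\pi_c}.
\end{equation}
Inverses are taken on the range of $\Gamma^{ac}$, which almost surely contains
the vectors $v_{ij}$ in the sum.

\begin{theorem}[Convergence to the covariance-matched family]\label{thm:profile}
Assume the profile hypothesis. Under any coupling of the dimensions, the
following hold almost surely on the event $\{\max_{i,j}|v_{ij}|\to0\}$.
\begin{enumerate}
\item[(a)] If $\sup_{n}\max_{i<j}\E|\sqrt n\,v_{ij}|^{2+\eps_0}<\infty$ for some
$\eps_0>0$, then $(A,X)$ converges strongly to $(\mathsf a,x)$.
\item[(b)] In the finite-type case with $m=1$, and with no further moment
assumption, $(A,X)$ converges strongly to $(\mathsf a,x)$ if and only if
$\limsup_n\max_i\kappa_i\le1$.
\end{enumerate}
\end{theorem}

\begin{remark}[Recovery of the fourth-moment theorems]
The model of \cite{XZ} satisfies the profile hypothesis: the type projections
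are polynomials in $A_1$, and the limit constructed there is \eqref{eq:cov} in
self-adjoint coordinates. In a nested array, four moments off the diagonal and
two on it give $\max|v_{ij}|\to0$ almost surely, by Borel--Cantelli. In a
fixed-law triangular array, a union bound gives the same limit in probability,
and one passes to almost surely convergent subsequences. Thus (a) implies both
main theorems of \cite{XZ}. For the second, tails $o(t^{-4})$ off the diagonal
and $o(t^{-2})$ on it already suffice. Continuous kernels correspond to
$\theta_i=i/n$.
\end{remark}

\subsection{Two critical ensembles}

Let $s=(s_1,\dots,s_d)$ be the standard semicircular family on the full Fock
space $\mathcal F$ over $\C^d$, with vacuum $\Omega$. Splitting off the last
letter gives $\mathcal F=\C\Omega\oplus(\mathcal F\otimes\C^d)$. For
$\Sigma\in M_d(\C)_+$ and $v\in\C^d$, define tuples on $\mathcal F$ and on
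$\mathcal F\oplus\mathcal F$ by
\[
 s_k^\Sigma=\begin{pmatrix}0&(\Omega\otimes\Sigma^{1/2}e_k)^*\\
 \Omega\otimes\Sigma^{1/2}e_k&s_k\otimes1\end{pmatrix},\qquad
 s_k^{[v]}=\begin{pmatrix}s_k&v_k\Omega\Omega^*\\
 \bar v_k\Omega\Omega^*&s_k\end{pmatrix}.
\]
In particular $s^{I}=s$. Put $h(\alpha)=\alpha\log\alpha-\alpha+1$.

\begin{theorem}[Critical sparsity and critical tails]\label{thm:critical}
Let $Q$ be a fixed matrix-valued polynomial.
\begin{enumerate}
\item[(a)] Let $M_1,\dots,M_d$ be the adjacency matrices of independent graphs
$G(n,p_n)$, where $np_n/\log n\to b\in(0,\infty)$, and let
$X_k=(M_k-\E M_k)/\sqrt{np_n(1-p_n)}$. Then, in probability,
\[
 \norm{Q(X)}\longrightarrow
 \max\Bigl\{\norm{Q(s^{\diag(\alpha)})}:\ \alpha\in[0,\infty)^d,\
 \sum_kh(\alpha_k)\le1/b\Bigr\}.
\]
Moreover, $X$ converges strongly to $s$ in probability if and only if
$b\ge1/(\log4-1)$.
\item[(b)] Let $X$ have zero diagonal, and let $(\sqrt n\,v_{ij})_{i<j}$ be
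independent copies of a centered vector $\xi$ with $\E\xi\xi^*=I$. Suppose that
$t^4\PP(\xi/t\in\cdot)$ converges weakly as $t\to\infty$, outside each ball
about the origin, to a measure $\nu$ that is finite there. If $\mathcal P$ is a
Poisson process on $\C^d\setminus\{0\}$ with intensity $\nu/2$, then
\[
 \norm{Q(X)}\longrightarrow\sup_{v\in\mathcal P\cup\{0\}}\norm{Q(s^{[v]})}
 \quad\text{in distribution}.
\]
\end{enumerate}
\end{theorem}

\section{Pencils, linearization, and free resolvents}\label{sec:tools}

\subsection{Linearization}

A \emph{pencil} is a polynomial of degree at most one with self-adjoint matrix
coefficients. A number $z$ is an \emph{accumulation point} of a sequence of
spectra if the lower limit of its distance to them is zero.

\begin{lemma}\label{lem:lin}
Let $y_n,y_n'$ be bounded sequences of self-adjoint tuples in unital
$C^*$-algebras. Suppose that, for every pencil and along every subsequence, the
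spectra of its values at $y_n$ and $y_n'$ have the same accumulation points.
Then $\norm{Q(y_n)}-\norm{Q(y_n')}\to0$ for every matrix-valued polynomial $Q$.
\end{lemma}

\begin{proof}
Pass to a subsequence on which both norms converge. In the algebra of bounded
sequences modulo null sequences, the spectrum of a self-adjoint class is the
set of accumulation points, and the norm is the upper limit. The linearization
theorem (I1) of Appendix~\ref{app:inputs}, applied in both directions, gives a
$*$-isomorphism carrying the class of $y_n$ to that of $y_n'$. It is isometric
at every matrix level.
\end{proof}

\subsection{Pair systems}

Fix $q$, put $N=qn$, and write $b_{ij}\in M_q$ for the blocks of
$b\in M_N=M_q\otimes M_n$. A \emph{pair system} is a family of independent
centered matrices
\[
 Z_e=U_{ij}\otimes E_{ij}+U_{ji}\otimes E_{ji},\qquad e=\{i,j\},\quad
 U_{ji}=U_{ij}^*,
\]
with $\norm{Z_e}\le R$ and $\E\norm{Z_e}^2\le\sigma^2/n$, where $R\to0$ and
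$\sigma$ is fixed. Let $P_e$ project onto the two vertex blocks of $e$. Set
$Z=\sum_eZ_e$, $\zeta_{ij}=\norm{Z_{\{i,j\}}}^2$, and
\[
 \Xi=\max_i\sum_j\zeta_{ij},\qquad \heta(b)=\sum_eZ_ebZ_e,\qquad
 \eta=\E\heta,\qquad \Delta=\heta-\eta .
\]
The maps $\heta$ and $\eta$ are completely positive, with norms at most $\Xi$
and $\sigma^2$. The off-diagonal blocks of $\heta(b)$ are $U_{ij}b_{ji}U_{ij}$,
and $\sum_j\norm{b_{ji}}^2\le q\norm b^2$. Hence the Schur test gives
\begin{equation}\label{eq:diag}
 \Bigl\|\heta(b)-\bigoplus_i\sum_jU_{ij}b_{jj}U_{ji}\Bigr\|
 \le R\sqrt{q\Xi}\,\norm b .
\end{equation}
Likewise, the off-diagonal part of $\eta(b)$ has norm $O(n^{-1/2}\norm b)$. For
$y\ge0$, the inequality $P_eyP_e\le2(y_{ii}\oplus y_{jj})$ gives
\begin{equation}\label{eq:flat}
 \norm{\heta(y)}\le2\max_i\sum_j\zeta_{ij}\norm{y_{jj}},\qquad
 \norm{\eta(y)}\le2\sigma^2n^{-1}\Tr y .
\end{equation}

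\subsection{The free resolvent}

Realize $s_e=l_e+l_e^*$ by free creation operators. Put
$L=\sum_eZ_e\otimes l_e$, $\cZ=L+L^*$, and $\sE=\mathrm{id}\otimes\tau$. Then
$L^*bL=\heta(b)$, so every invertible $G\in M_N$ satisfies
\begin{equation}\label{eq:factor}
 G^{-1}-\cZ+\heta(G)=(1-L^*G)\,G^{-1}(1-GL).
\end{equation}

\begin{lemma}\label{lem:free}
Let $\hH=H_0+\cZ$ with $H_0\in M_N$ self-adjoint, and let $z\notin\Spec\hH$.
Put $G=\sE(z-\hH)^{-1}$ and $V=\sE|z-\hH|^{-2}$. Then
\begin{equation}\label{eq:dyson}
 G^{-1}=z-H_0-\heta(G),\qquad V=G^*(1+\heta(V))G=G(1+\heta(V))G^* .
\end{equation}
Moreover, $\norm{(z-\hH)^{-1}}$ is bounded in terms of upper bounds for
$\norm V$ and $\Xi$ alone.
\end{lemma}

\begin{proof}
For nonreal $z$, the first identity is the Dyson equation (I2). The others are
its imaginary part, because $\operatorname{Im}G=-(\operatorname{Im}z)V$. Real
$z$ follow by continuity. With $Y=1+\heta(V)$ we obtain
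\[
 (GL)^*Y(GL)=Y-1\le(1-\norm Y^{-1})Y,
\]
and the same holds for $G^*L$. The powers of both operators therefore decay at
a rate determined by $\norm Y\le1+\Xi\norm V$. Now use \eqref{eq:factor} and
$\norm G^2\le\norm V$.
\end{proof}

The identities \eqref{eq:dyson} hold, with the same proof, for any
operator-valued semicircular element and its covariance map.

\section{A nonbacktracking estimate for bounded pair atoms}\label{sec:nb}

The result of this section makes no assumption on $\Xi$.

\begin{proposition}[Invertibility of the Bethe Hessian]\label{prop:bethe}
Fix $M,t_0>0$ and $0<\rho<1$. Let $Y$ and $G_t$ be deterministic matrices, with
$G_t$ holomorphic near the disc $|t|\le2t_0$. Suppose that on this disc
\[
 1\le Y\le M,\quad\norm{G_t}\le M,\quad
 \eta(G_t^*YG_t)\le\rho^2Y,\quad\eta(G_tYG_t^*)\le\rho^2Y .
\]
Then, outside a negligible event,
\[
 \cM_t=1-\sum_eG_tZ_e(1+G_tZ_e)^{-1}
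\]
is invertible for all $|t|\le t_0$.
\end{proposition}

\subsection{Creation operators in the Hoeffding decomposition}

Let $\cH$ be the space of square-integrable $\C^N$-valued functions of $(Z_e)$.
Let $\E_e$ integrate out $Z_e$, and put $D_e=1-\E_e$. These commuting
projections decompose $\cH$ as $\bigoplus_\Lambda\cH_\Lambda$. Here $\Lambda$
ranges over sets of pairs, viewed as graphs, and $D_e=\one_{\{e\in\Lambda\}}$
on $\cH_\Lambda$. A vector has \emph{order at most $p$} if its components with
$|\Lambda|>p$ vanish. Define
\[
 \ell=\sum_eZ_e\E_e .
\]
Since $Z_e$ is centered, $Z_e\E_e$ maps $\cH_\Lambda$ to $\cH_{\Lambda\cup\{e\}}$
if $e\notin\Lambda$, and kills it otherwise. Let $\mathsf d$ multiply the $i$th
vertex block of a vector in $\cH_\Lambda$ by $\deg_\Lambda(i)$. Put
$\Pi=\one_{\{\mathsf d\ge2\}}$ and $\Pi'=\one_{\{\mathsf d\ge3\}}$.

\begin{lemma}\label{lem:creation}
Let $y\in M_N$ be deterministic and let $\psi$ have order at most $p\ge1$. With
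$C=C(q,\sigma)$,
\begin{enumerate}
\item[(a)] $\norm{y\ell\psi}^2\le\langle\psi,\eta(y^*y)\psi\rangle
+Cpn^{-1}\norm y^2\norm\psi^2$;
\item[(b)] $\norm{\Pi y\ell\psi}\le Cpn^{-1/2}\norm y\norm\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $b=y^*y$ and expand
$\norm{y\ell\psi}^2=\sum_{e,f}\langle Z_e\E_e\psi,bZ_f\E_f\psi\rangle$. The
terms $e=f$ sum to at most $\langle\psi,\eta(b)\psi\rangle$. For a scalar entry
$z_{\alpha\beta}$ of $Z$ belonging to the pair $e$, let
$a_{\alpha\beta}=\E_e\bar z_{\alpha\beta}$, and let $a_{\alpha\beta}=0$ in the
diagonal blocks. Then $(\ell\psi)_\alpha=\sum_\beta a_{\alpha\beta}^*\psi_\beta$.
Operators belonging to different pairs commute. Thus the terms $e\ne f$ equal
\[
 \sum b_{\alpha\gamma}\,
 \langle a_{\gamma\delta}\psi_\beta,a_{\alpha\beta}\psi_\delta\rangle,
\]
summed over positions $(\alpha,\beta)$ and $(\gamma,\delta)$ in different pairs.
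Drop this restriction, bound the sum over $\alpha,\gamma$ using $\norm b$, and
apply Cauchy--Schwarz in $\beta,\delta$. The unrestricted sum has modulus at
most
\[
 \norm b\sum_{\alpha,\beta}\norm{a_{\alpha\beta}\psi}^2
 \le\norm b\,\frac{2q^2\sigma^2}n\sum_e\norm{D_e\psi}^2
 \le\frac{2q^2\sigma^2p}n\norm b\norm\psi^2 .
\]
The terms we added obey the same bound, by the same argument applied one pair
at a time.

(b) Each Hoeffding component of $\ell\psi$ is a sum of at most $p+1$ terms
$Z_f\psi_\Lambda$. A vertex of degree at least two in $\Lambda\cup\{f\}$ is
touched by $\Lambda$. If $P_\Lambda$ projects onto the vertices touched by
$\Lambda$, then
\[
 \norm{\Pi y\ell\psi}^2
 \le(p+1)\sum_\Lambda\sum_{f\notin\Lambda}\norm{P_\Lambda yZ_f\psi_\Lambda}^2
 \le(p+1)\sum_\Lambda\norm{\eta(y^*P_\Lambda y)}\norm{\psi_\Lambda}^2 .
\]
Since $P_\Lambda$ has rank at most $2pq$, \eqref{eq:flat} completes the proof.
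\end{proof}

\subsection{Proof of Proposition~\ref{prop:bethe}}

Fix $\rho<\rho_1<\rho_2<1$ and $\beta>0$, and let $p=\lfloor\beta\log n\rfloor$.
Write $G=G_t$. All estimates are uniform in $|t|\le2t_0$ and hold for large
$n$. Constants may depend on $\beta$.

\paragraph{Step 1: weighted powers.}
Let $\chi$ act on $\cH_\Lambda$ as the scalar $\sum_i(\deg_\Lambda(i)-2)_+$. It
commutes with deterministic matrices, and $\mathsf d\le\chi+2$. Suppose that
$\ell$ creates the pair $\{i,j\}$ while moving from block $i$ to block $j$. Then
$\chi$ increases by one if the old degree of $i$ is at least two, and by one if
the new degree of $j$ is at least three. Hence
$\lambda^\chi\ell\lambda^{-\chi}=\lambda^{\Pi'}\ell\lambda^\Pi$ for $\lambda>0$,
and
\[
 \lambda^\chi(G\ell)^k\lambda^{-\chi}
 =(G\lambda^{\Pi'}\ell)(\lambda^\Pi G\lambda^{\Pi'}\ell)^{k-1}\lambda^\Pi .
\]
Let $0<\lambda\le n^{1/10}$. On vectors of order at most $p$, both operators in
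parentheses differ from $G\ell$ by $O(pn^{-3/10})$, by
Lemma~\ref{lem:creation}(b). By Lemma~\ref{lem:creation}(a), they therefore
contract the norm $\norm{Y^{1/2}\,\cdot\,}$ by the factor $\rho_1$. The same is
true with $G^*$ in place of $G$. Consequently, for $1\le\lambda\le n^{1/10}$,
\begin{equation}\label{eq:runs}
 \norm{\lambda^\chi(G\ell)^k\psi}\le C\lambda\rho_1^k\norm{\lambda^\chi\psi},
 \qquad
 \norm{\lambda^\chi(\ell^*G)^k\psi}\le C\rho_1^k\norm{\lambda^\chi\psi},
\end{equation}
for $\psi$ of order at most $p-k$ and $p$, respectively. The second bound is
the adjoint of the estimate for $G^*$ and $1/\lambda$.

\paragraph{Step 2: the nonbacktracking recursion.}
For a deterministic unit vector $u$, set $\Psi_0=u$, $\phi^e_{-1}=0$, and
\begin{equation}\label{eq:rec}
 \phi_j^e=\Psi_j-GZ_e\phi_{j-1}^e,\qquad
 \Psi_{j+1}=G\sum_fZ_f\phi_j^f\qquad(j\ge0).
\end{equation}
The vectors $\Psi_j$ and $\phi_j^e$ have order at most $j$. Let
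$\mathcal K=\bigoplus_eD_eP_e\cH$, with $\chi$ acting in each summand. Define
$\sm,\sk:\cH\to\mathcal K$ by
\[
 \sm\psi=(D_eP_e\psi)_e,\qquad \sk\psi=(Z_e\E_e\psi)_e .
\]
Then $\sk^*\sm=\ell^*$, $\sm^*\sm=\mathsf d$, and $\sm$ commutes with $\chi$.
The components of $\sk\psi$ indexed by $(e,\Lambda)$ are orthogonal, and adding
a pair cannot lower $\chi$. Taking adjoints gives
$\norm{\lambda^\chi\sk^*\lambda^{-\chi}}\le\sigma$ for $\lambda\ge1$.

Put $w_j=(D_eP_e\phi_j^e)_e\in\mathcal K$, so that $w_{-1}=w_0=0$. From
\eqref{eq:rec} and $\E_eZ_e\E_e=0$ we get
$\E_e\phi_j^e=\E_e\Psi_j-G\E_eZ_ew_{j-1}^e$. Therefore
\begin{equation}\label{eq:split}
 Z_e\phi_j^e=Z_e\E_e\Psi_j+\E_eZ_ew_j^e+r_j^e,\qquad
 r_j^e=D_eZ_ew_j^e-Z_eG\E_eZ_ew_{j-1}^e .
\end{equation}
The two operators defining $r_j^e$ preserve every $\cH_\Lambda$ with
$e\in\Lambda$ and have norm $O(R)$, and $r_j\in\mathcal K$. Sum
\eqref{eq:split} over all pairs, and then over all pairs other than $e$. This
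gives
\begin{align}
 \Psi_{j+1}&=G\ell\Psi_j+G\sk^*w_j+G\sm^*r_j,\label{eq:Psi}\\
 w_{j+1}&=\sm G\sk^*w_j+g_j,\qquad
 g_j^e=P_eG\ell D_e\Psi_j+(\sm G\sm^*r_j)^e-P_eGr_j^e .\label{eq:w}
\end{align}

\paragraph{Step 3: a decreasing scale of norms.}
For $0\le j\le p$, put $\lambda_j=n^{(1-j/p)/10}$ and
$\norm\psi_j=\norm{\lambda_j^\chi\psi}$. These norms decrease with $j$. Since
$\lambda_{j+1}/\lambda_j\le e^{-1/(10\beta)}$,
\begin{equation}\label{eq:absorb}
 \norm{(\chi+2)\psi}_{j+1}\le C\norm\psi_j .
\end{equation}
Thus $\sm$, $\sm^*$ and $\sm G\sm^*$ are bounded from $\norm\cdot_j$ to
$\norm\cdot_{j+1}$. Define
\[
 a=\max_{j\le p}\rho_2^{-j}\norm{\Psi_j}_j,\qquad
 b=\max_{j\le p}\rho_2^{-j}\norm{w_j}_j .
\]
Then $\norm{r_j}_j\le CRb\rho_2^j$. By Lemma~\ref{lem:creation}(a) and
\eqref{eq:flat}, the map $\psi\mapsto(P_eG\ell D_e\psi)_e$ has norm
$O(pn^{-1/2})$ on vectors of order at most $p$. It raises $\chi$ by $0$, $1$ or
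$2$, so the weights increase its norm by a factor of at most $3n^{1/5}$. Hence
\[
 \norm{g_j}_{j+1}\le C(pn^{-3/10}a+Rb)\rho_2^j .
\]
For $k\ge1$ we have $(\sm G\sk^*)^k=\sm G(\ell^*G)^{k-1}\sk^*$. By
\eqref{eq:runs} and \eqref{eq:absorb},
\[
 \norm{(\sm G\sk^*)^kg_j}_{j+k+1}\le C\rho_1^k\norm{g_j}_{j+1}
 \qquad(k\ge0,\ j+k+1\le p).
\]
Iterate \eqref{eq:w} and \eqref{eq:Psi}, using the first bound of
\eqref{eq:runs} for the latter, and sum the geometric series in
$\rho_1/\rho_2$. The result is
\[
 b\le C(pn^{-3/10}a+Rb),\qquad a\le Cn^{1/10}(1+b).
\]
Since $R\to0$, it follows that $b\le o(1)(1+b)$. Hence $b\le1$ and
$a\le Cn^{1/10}$. By \eqref{eq:split},
\begin{equation}\label{eq:decay}
 \norm{Z_e\phi_p^e}\le Cn^{1/10}\rho_2^p\qquad\text{for every }e .
\end{equation}

\paragraph{Step 4: an approximate inverse.}
Let $\bar\Psi=\sum_{j\le p}\Psi_j$. Summing the first identity in
\eqref{eq:rec} gives $\bar\Psi=(1+GZ_e)\sum_{j<p}\phi_j^e+\phi_p^e$. Multiply
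by $GZ_e(1+GZ_e)^{-1}$, sum over $e$, and use the second identity:
\[
 \cM_t\bar\Psi=u-\sum_e(1+GZ_e)^{-1}GZ_e\phi_p^e .
\]
Letting $u$ run through a basis gives matrices with $\cM_tT_t=1-F_t$, where
$F_t$ is holomorphic in $t$. By \eqref{eq:decay},
$\E\norm{F_t}_{\rm HS}^2\le Cn^6\rho_2^{2p}$. Cauchy's formula on $|t|=2t_0$
gives the same bound, up to a constant, for $\E\sup_{|t|\le t_0}\norm{F_t}^2$.
As $\beta$ is arbitrary, the event $\sup_{|t|\le t_0}\norm{F_t}\ge1$ is
negligible. \qed

\begin{corollary}\label{cor:norm}
Outside a negligible event, $\norm Z\le C(\sigma)(1+\Xi)$.
\end{corollary}

\begin{proof}
Take $G_t=t$, $Y=1$ and $t_0=1/(4\sigma)$. For real $|t|\le t_0$, the matrix
$\cM_t$ is Hermitian and invertible, and $\cM_0=1$. Hence it is positive. Since
$x/(1+x)\ge x-2x^2$ for $|x|\le1/2$, we get $\pm t_0Z\le1+2t_0^2\Xi$.
\end{proof}

\section{Atypical rows}\label{sec:defects}

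Throughout this section we assume that, for fixed $K\ge\max\{1,\sigma^2\}$ and
$D_0$,
\begin{equation}\label{eq:standing}
 \PP(\Xi\le K)\ge n^{-D_0}.
\end{equation}
A statement holds \emph{typically} if the event that it fails and $\Xi\le K$ is
negligible. We write $T\approx T'$ if, for each $\eps>0$, typically
$\norm{T-T'}\le\eps$. A sequence is \emph{bounded} if typically its norm is at
most a fixed constant. It is \emph{thin} if it is bounded and, for each
$\eps>0$, there is $\gamma>0$ such that typically it lies within $\eps$ of a
matrix of rank at most $n^{1-\gamma}$. Thin sequences form an ideal among
bounded ones. By \eqref{eq:flat} and Cauchy--Schwarz, $\eta(T)\approx0$ when $T$
is thin.

A \emph{subsystem} is obtained by replacing $Z_e$ by zero on a deterministic
set of pairs. All estimates below are uniform over subsystems. More generally,
an estimate valid for every sequence of deterministic choices is uniform in
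those choices, since one may make the worst choice for each $n$.

\subsection{Atypical rows are polynomially rare}

\begin{lemma}\label{lem:thin}
If $b$ is deterministic and bounded, then $\Delta(b)$ is thin. The same holds
for every subsystem.
\end{lemma}

\begin{proof}
Put $t_*=(\log n)/(50K)$, $m_i(t)=\sum_j\E\zeta_{ij}e^{t\zeta_{ij}}$, and
$I=\{i:m_i(t_*)>4K\}$. For $0\le t\le t_*$, each term of $m_i(t)$ is at most
$n^{-1+o(1)}$, because $\zeta_{ij}\le R^2\to0$.

We claim that $|I|<\sqrt n$ for large $n$. Otherwise choose $I_0\subset I$ of
size $\lceil\sqrt n\rceil$. The variables $T_i=\sum_{j\notin I_0}\zeta_{ij}$,
$i\in I_0$, are independent. Choose $t_i\in[0,t_*]$ with $m_i(t_i)=4K$. Under
the law tilted by $e^{t_iT_i}$, the variable $T_i$ has mean $4K+o(1)$ and
variance $O(R^2)$. It therefore lies in $(K,5K]$ with tilted probability at
least $1/2$. Undoing the tilt gives
$\PP(T_i>K)\ge\frac12e^{-5Kt_*}=\frac12n^{-1/10}$. Hence
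$\PP(\Xi\le K)\le\exp(-n^{2/5}/2)$, contradicting \eqref{eq:standing}.

Now let $i\notin I$, and let $y_j$ be real functions of $Z_{\{i,j\}}$ with
$|y_j|\le\zeta_{ij}$. For $0<u\le1$,
\[
 \log\E e^{ut_*\sum_j(y_j-\E y_j)}
 \le\sum_j\E\bigl(e^{ut_*\zeta_{ij}}-1-ut_*\zeta_{ij}\bigr)
 \le u^2t_*m_i(t_*)\le4Ku^2t_* .
\]
For $0<\eps<1$, the choice $u=\eps/(8K)$ gives
$\PP(\sum_j(y_j-\E y_j)>\eps)\le n^{-\eps^2/(800K^2)}$. Assume $\norm b\le1$,
and apply this with both signs to the real and imaginary parts of the entries
of $U_{ij}b_{jj}U_{ji}$. The number $J$ of indices with
$\norm{\Delta(b)_{ii}}>\eps$ then satisfies $\E J\le n^{1-2\gamma}$ for some
$\gamma=\gamma(\eps,K,q)>0$. Each $Z_e$ affects two diagonal blocks, so (I4)
gives $\E e^J\le e^{4\E J}$. Thus $qJ\le n^{1-\gamma}$ outside a negligible
event. The off-diagonal part is controlled by \eqref{eq:diag}. Passing to a
subsystem only sets some of the $y_j$ to zero.
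\end{proof}

\begin{lemma}\label{lem:bennett}
Let $Z'$ and $\heta'$ be the sum and the realized covariance map of a
subsystem. If $T,T'$ are thin and jointly independent of that subsystem, then
$TZ'T'\approx0$ and $\heta'(T^*T)\approx0$.
\end{lemma}

\begin{proof}
The sum $Z'$ is bounded by Corollary~\ref{cor:norm}, and
$\norm{\heta'}\le\Xi$. After discarding small singular values and conditioning,
we may assume that $T,T'$ are deterministic, bounded, and of rank at most
$n^{1-\gamma}$. The Hermitian dilations of $TZ_eT'$ have norm $O(R)$. By
\eqref{eq:flat}, their total variance is $O(n^{-\gamma})$. For every fixed
$r>0$ and large $n$, Bennett's inequality (I3) gives
\[
 \PP(\norm{TZ'T'}>\eps)\le2N\bigl(Cn^{-\gamma}/(r\eps)\bigr)^{\eps/r}.
\]
Since $r$ is arbitrary, this event is negligible. The sums
$\sum_j\zeta_{ij}\norm{(T^*T)_{jj}}$ have mean and variance $O(n^{-\gamma})$,
and summands $O(R^2)$. The scalar case of (I3), a union bound over $i$, and
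\eqref{eq:flat} prove the second assertion.
\end{proof}

\subsection{Polynomials seen from the atypical rows}

Let $\mathcal B$ be the $*$-algebra of random sequences generated by the
bounded deterministic sequences $b$ and their images $\heta(b)$. A
\emph{defect} is an element of the ideal of $\mathcal B$ generated by the
$\Delta(b)$ and the thin deterministic sequences. Defects are thin, and every
element of $\mathcal B$ is a deterministic sequence plus a defect. For bounded
deterministic $b_0,\dots,b_k$, set
\[
 W(b_0,\dots,b_k)=\sum_{e_1,\dots,e_k\ \rm distinct}
 b_0Z_{e_1}b_1\cdots Z_{e_k}b_k,\qquad W(b_0)=b_0 .
\]

\begin{lemma}\label{lem:wick}
These sums are bounded. For defects $\delta,\delta'$ and $k\ge1$,
\begin{enumerate}
\item[(i)] $\delta L\approx0$, and hence $\heta(\delta)\approx0$;
\item[(ii)] $\delta\,W(b_0,\dots,b_k)\,\delta'\approx0$;
\item[(iii)] $Z\,W(b_0,\dots,b_k)\approx W(1,b_0,\dots,b_k)
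+\heta(b_0)W(b_1,\dots,b_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a family $(F_e)$ \emph{linear} if $F_e=bZ_eb'$. Call it \emph{quadratic}
if $F_e$ is $bZ_eb'Z_eb''$ or its centered version. Here the coefficients are
deterministic and bounded. On $\{\Xi\le K\}$, the sums $\sum F_eF_e^*$ and
$\sum F_e^*F_e$ have norm $O(1)$ for a linear family and $O(R^2)$ for a
quadratic one.

Let $[F_1,\dots,F_k]$ be the sum of $F_{1,e_1}\cdots F_{k,e_k}$ over distinct
pairs. Give the pairs independent uniform labels $c(e)\in\{1,\dots,k\}$, and
put $F^{(j)}=\sum_{c(e)=j}F_e$. Then
\begin{equation}\label{eq:color}
 [F_1,\dots,F_k]=k^k\,\E_c\,F_1^{(1)}\cdots F_k^{(k)} .
\end{equation}
For a fixed labeling the factors are independent, and they are bounded by
Corollary~\ref{cor:norm}. Typical estimates that are uniform in the labeling
pass to the average $\E_c$ by Markov's inequality, since all the quantities are
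deterministically at most a power of $n$. In particular, the brackets are
bounded.

The difference $(\sum_eF_{0,e})[F_1,\dots,F_k]-[F_0,\dots,F_k]$ is the sum over
$1\le j\le k$ of
\begin{equation}\label{eq:contract}
 k^k\,\E_c\Bigl(\sum_{c(e)=j}F_{0,e}F_1^{(1)}\cdots F_{j-1}^{(j-1)}F_{j,e}\Bigr)
 F_{j+1}^{(j+1)}\cdots F_k^{(k)} .
\end{equation}
If $F_0$ is quadratic, Cauchy--Schwarz makes each of these terms $O(R)$. Thus a
quadratic factor can be absorbed into a bracket, on the left or likewise on the
right, with an error $\approx0$.

In (ii) it suffices to treat generators of the ideal. Absorb those of the form
$\Delta(b)$ into the bracket and apply \eqref{eq:color}. For each labeling the
product has the form $TZ^{(j)}T'$, where $T,T'$ are thin and independent of the
pairs labeled $j$. Lemma~\ref{lem:bennett} applies.

For (iii), take $F_{0,e}=Z_e$. The term $j=1$ of \eqref{eq:contract} is a
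bracket whose first family, $Z_eb_0Z_eb_1$, is quadratic. It is therefore
$\approx\heta(b_0)W(b_1,\dots,b_k)$. A term with $j\ge2$ contains the factor
$\heta^{(j)}(y)$, where $y=b_0Z^{(1)}b_1\cdots Z^{(j-1)}b_{j-1}$. Apply
Lemma~\ref{lem:bennett} to $Z^{(1)}$ with factors of rank at most $q$, and take
a union bound. This gives $\max_i\norm{y_{ii}}\approx0$, so
$\heta^{(j)}(y)\approx0$ by \eqref{eq:diag}.

For (i), the norm of $\delta L$ equals that of the column $(\delta Z_e)_e$. It
suffices to treat a generator times a deterministic matrix.
Lemma~\ref{lem:bennett} covers the deterministic generators. If
$\delta=\Delta(b)b'$, write $\Delta(b)=\sum_eF_e$ with $F$ centered quadratic.
Using two labels,
\[
 (\delta Z_e)_e=(F_eb'Z_e)_e+4\,\E_c\bigl(\one_{\{c(e)=2\}}F^{(1)}b'Z_e\bigr)_e .
\]
The first column has norm $O(R^2)$. The second is $\approx0$ by
Lemmas~\ref{lem:thin} and~\ref{lem:bennett}.
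\end{proof}

\begin{proposition}\label{prop:local}
Let $F(x)$ be a finite sum of words $y_0xy_1\cdots xy_k$ with
$y_j\in\mathcal B$.
\begin{enumerate}
\item[(a)] $\sE F(\cZ)\approx b+\delta$ for a defect $\delta$. The deterministic
sequence $b$ is obtained by dropping the defects from the $y_j$ and replacing
$\heta$ by $\eta$ in the free Wick formula.
\item[(b)] $\delta'F(Z)\delta\approx\delta'\,\sE F(\cZ)\,\delta$ for all defects
$\delta,\delta'$.
\end{enumerate}
\end{proposition}

\begin{proof}
The relation $L^*bL=\heta(b)$ expresses $\sE F(\cZ)$ through finitely many
products and applications of $\heta$. By Lemma~\ref{lem:wick}(i),
$\heta(b+\delta)\approx\eta(b)+\Delta(b)$. This proves (a).

For (b), let $\iota u=u\otimes\Omega$ be the vacuum embedding, and put
$\mathcal W(b_0,\dots,b_k)=b_0Lb_1\cdots Lb_k\iota$. The expressions
$W(\cdots)\delta$ and $\mathcal W(\cdots)\delta$ obey the same rules under left
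multiplication. A deterministic factor changes $b_0$. A defect makes either
expression $\approx0$ if $k\ge1$, by Lemma~\ref{lem:wick}(i),(ii), and is
absorbed into $\delta$ if $k=0$. Multiplication by $Z$, respectively $\cZ$,
follows the rule in Lemma~\ref{lem:wick}(iii), without the last term if $k=0$.
By induction on the length of a word,
\[
 F(Z)\delta\approx\sum_\alpha W(\mathbf b_\alpha)\delta_\alpha,\qquad
 F(\cZ)\iota\delta\approx\sum_\alpha\mathcal W(\mathbf b_\alpha)\delta_\alpha,
\]
with the same finitely many lists $\mathbf b_\alpha$ and defects
$\delta_\alpha$. Multiply on the left by $\delta'$ and $\delta'\iota^*$,
respectively. Only the terms with $k=0$ survive, and they coincide.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $G=G^*$ and $Y\ge1$ be deterministic and bounded, with
$\eta(GYG)=Y-1+o(1)$. Then typically $1-GL$ is invertible, with bounded inverse.
\end{lemma}

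\begin{proof}
Put $\Phi(y)=\eta(GyG)$ and $\widehat\Phi(y)=\heta(GyG)$. For some fixed
$\rho<1$ and large $n$ we have $\Phi(Y)\le\rho^2Y$, so
$\Phi^k(1)\le\rho^{2k}Y$. For fixed $k$, Lemma~\ref{lem:wick}(i) gives
\[
 (GL)^{*k}(GL)^k=\widehat\Phi^k(1)\approx\widehat\Phi(\Phi^{k-1}(1)).
\]
On $\{\Xi\le K\}$ the last term has norm at most $C\rho^{2k}$. For a large
fixed $k$, therefore, typically $\norm{(GL)^k}\le1/2$.
\end{proof}

\section{Spectral comparison and removal of boundedness}\label{sec:proof}

We use the following selection principle. Let $\cE_n\subset\{\Xi\le K\}$ have
probability at least $n^{-D}$ for some fixed $D$. Given countably many typical
statements, we can choose $\omega_n\in\cE_n$ so that each of them holds at
$\omega_n$ for all large $n$. We call such a sequence \emph{generic}. The
countable list always consists of the statements invoked in the argument at
hand. Along a generic sequence, $\approx$ becomes convergence in norm.

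\subsection{Affine pencils}

\begin{proposition}\label{prop:pencil}
For any pair system and any bounded deterministic self-adjoint $H_0$, put
$H=H_0+Z$ and $\hH=H_0+\cZ$. For all $K,\eps>0$, the event
\[
 \Xi\le K,\qquad d_{\rm H}(\Spec H,\Spec\hH)>\eps
\]
is negligible, where $d_{\rm H}$ is the Hausdorff distance.
\end{proposition}

\begin{proof}
Suppose not. After enlarging $K$, \eqref{eq:standing} holds along a
subsequence, so Section~\ref{sec:defects} applies. Both spectra typically lie
in a fixed interval. Divide it into pieces of length $1/n$ and pass to a
further subsequence. We obtain $z\in\R$ and events $\cE_n\subset\{\Xi\le K\}$
of probability at least $n^{-D}$ with the following property: one specified
spectrum is within $o(1)$ of $z$, and the other avoids $(z-\eps/2,z+\eps/2)$.

\paragraph{Case 1: $\Spec H$ avoids the interval.}
We first show that, along a generic sequence, every self-adjoint polynomial $F$
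in the list satisfies
\begin{equation}\label{eq:lower}
 \lambda_{\max}(\sE F(\cZ))\le\norm{F(Z)}+o(1).
\end{equation}
Write $\sE F(\cZ)\approx b+\delta$ with both terms self-adjoint. Fix $\eps'>0$,
and choose $0<\gamma<1/2$ so that $\delta$ is typically within $\eps'$ of rank
$n^{1-2\gamma}$. Let $P$ project onto the top $\lfloor n^{1-\gamma}\rfloor$
eigenvectors of $b$, and let $c$ be the least of the corresponding eigenvalues.
Then $P$ is a defect, and its range contains a unit vector $u$ with
$\norm{\delta u}\le\eps'$. Proposition~\ref{prop:local}(b) gives
$\norm{F(Z)}\ge c-\eps'-o(1)$.

Let $\lambda$ be the top eigenvalue of $b+\delta$, with unit eigenvector $v$.
If $\lambda\le c+\eps'$, then $\lambda\le\norm{F(Z)}+2\eps'+o(1)$. Otherwise put
$b'=\min(b,c)$. Then $\delta'=\delta+b-b'$ is a defect and
$v=(\lambda-b')^{-1}\delta'v$. To any fixed accuracy, this inverse is a
polynomial in $b'$ of bounded degree with bounded coefficients. Apply
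Proposition~\ref{prop:local}(b) to the defects $(b')^j\delta'$ and their
adjoints. It gives $\langle v,F(Z)v\rangle=\lambda+o(1)$. As $\eps'$ is
arbitrary, \eqref{eq:lower} follows.

Choose a continuous $f:\R\to[0,1]$ equal to one on $[z-\eps/4,z+\eps/4]$ and
zero outside $(z-\eps/2,z+\eps/2)$. Since $f(H)=0$, \eqref{eq:lower} and
polynomial approximation give $\norm{\sE f(\hH)}\to0$. For each fixed $y>0$ it
follows that
\[
 \norm{\sE|z+iy-\hH|^{-2}}\le16\eps^{-2}+o(1).
\]
Lemma~\ref{lem:free} then bounds $\limsup_n\norm{(z+iy-\hH)^{-1}}$
independently of $y$. But this limit equals $1/y$, a contradiction for small
$y$.

\paragraph{Case 2: $\Spec\hH$ avoids the interval.}
We begin by constructing a deterministic weight. Choose a generic sequence
$\omega_n^0\in\cE_n$. Let $\heta^0$, $G$ and $V$ be the values at $\omega_n^0$
of the objects in Lemma~\ref{lem:free}. From now on they are regarded as
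deterministic. The matrices $G$, $G^{-1}$ and $V$ are self-adjoint and bounded.

By polynomial approximation and Proposition~\ref{prop:local}(a), each of $G,V$
is approximated to any fixed accuracy by a sequence $b+\delta(\omega_n^0)$. On
such a sequence, $\heta^0-\eta$ takes the value $\Delta(b)(\omega_n^0)+o(1)$.
Hence $(\heta^0-\eta)(G)$ and $(\heta^0-\eta)(V)$ are thin. Put $Y=1+\eta(V)$.
By \eqref{eq:dyson}, $V-GYG$ is thin, and $\eta$ sends thin sequences to null
sequences. We conclude that
\begin{equation}\label{eq:ref}
 \eta(GYG)=Y-1+o(1),\qquad T:=z-H_0-G^{-1}-\eta(G)\ \text{is thin}.
\end{equation}

Define $\cN(x)=G^{-1}-x+\heta(G)$ and $G_t=(G^{-1}+tY)^{-1}$. By
\eqref{eq:ref}, Proposition~\ref{prop:bethe} applies to $G_t$ for a small fixed
$t_0$. Choose a second generic sequence $\omega_n\in\cE_n$, whose list includes
that proposition and the statements involving $G,Y,T$. Along it, $\cN(\cZ)$ has
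a bounded inverse, by \eqref{eq:factor} and Lemma~\ref{lem:stable}. So does
$z-\hH$.

Let $F(x)$ be either $z-H_0-x$ or $\cN(x)$. For unit vectors $v_n$ and any
defect $\delta$ in the list, we claim that
\begin{equation}\label{eq:avoid}
 F(Z)v_n\to0\quad\Longrightarrow\quad\delta v_n\to0 .
\end{equation}
Indeed, take a continuous real function $f$ with $f(0)=1$ that vanishes on
$\Spec F(\cZ)$ for all large $n$. Proposition~\ref{prop:local}(b) and
polynomial approximation give $\delta f(F(Z))^2\delta^*\to0$. Also
$f(F(Z))v_n-v_n\to0$, and \eqref{eq:avoid} follows.

By assumption there are unit vectors with $(z-H)v_n\to0$. Since
$z-H=\cN(Z)+T-\Delta(G)$, \eqref{eq:avoid} gives $\cN(Z)v_n\to0$. Now consider
\[
 \cN_t=G_t^{-1}\cM_t=G_t^{-1}-\sum_eZ_e(1+G_tZ_e)^{-1}
 =G_t^{-1}-Z+\heta(G_t)+O(R).
\]
The remainder has the form $\sum_eZ_ey_eZ_e$ with $\norm{y_e}=O(R)$, so the
estimate is uniform for complex $|t|\le t_0$. By Cauchy's estimate it can be
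differentiated near zero. As $n\to\infty$ and $t\to0$, \eqref{eq:ref} gives
\[
 \cN_t=\cN(Z)+o(1),\qquad
 \tfrac{d}{dt}\cN_t=Y-\heta(GYG)+o(1)=1-\Delta(GYG)+o(1).
\]
For real $t$ the matrix $\cN_t$ is Hermitian, and $\cN_0$ has an eigenvalue
$\lambda_n\to0$. Follow an analytic eigenvalue branch through $\lambda_n$ over
$|t|\le2|\lambda_n|$. It remains $o(1)$, so its unit eigenvectors satisfy
$\cN(Z)v\to0$. By \eqref{eq:avoid}, $\Delta(GYG)v\to0$ for every choice of $t$
in these intervals. The derivative of the branch is thus $1+o(1)$ uniformly,
and the branch vanishes somewhere in the interval. This contradicts the
invertibility of $\cM_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Condition on the diagonal, the set of large pairs, and their values. Then $S$
is deterministic. The entry vectors $z_{ij}$ of $X-S$, $i<j$, are independent
and centered, and $|z_{ij}|\le2R_n$. They satisfy $\E|z_{ij}|^2\le\sigma^2/n$,
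because conditioning on $|v_{ij}|\le R_n$ cannot increase the second moment.
For fixed self-adjoint $B_k$, the matrices $\sum_kB_k\otimes Z_{k,e}$ therefore
form a pair system. Its parameter $\Xi$ is at most a constant times
\[
 \Xi_0=\max_i\sum_j|z_{ij}|^2 .
\]

If $\norm\cX\le K$, then $S_k=\sE\cX_k$ and $\sum_eZ_{k,e}^2=\sE(\cX_k-S_k)^2$
are bounded, and so is $\Xi_0$. If $\norm X\le K$, then $\Xi_0$ is bounded
because $\sum_j|\mu_{ij}|^2\le\sigma^2$. In this case Corollary~\ref{cor:norm}
bounds $S$ outside a negligible event.

Suppose now that the event in the theorem is not negligible. Along a
subsequence we can then fix conditionings with $S$ bounded, under which
\eqref{eq:main} and $\Xi_0\le K'$ hold together with probability at least
$n^{-D}$. Regard $S$ as part of the companion tuple, and choose a generic
sequence in this event. Both $X$ and $\cX$ are bounded along it. By
Proposition~\ref{prop:pencil}, the Hausdorff distance between the two spectra
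tends to zero for every rational pencil, and hence for every pencil. By
Lemma~\ref{lem:lin}, the first difference in \eqref{eq:main} tends to zero.

For the second, use the pair system $Z_e=\bigoplus_kZ_{k,e}$. Every scalar
polynomial in $(A,X)$ is a corner of some $F(Z)$ with deterministic
coefficients. Apply Proposition~\ref{prop:local}(b) with $\delta=\delta'$ the
projection onto the $i$th vertex block. The estimate is uniform in $i$, so a
union bound gives $\max_i\norm{(F(Z)-\sE F(\cZ))_{ii}}\approx0$. The second
difference therefore tends to zero as well, contradicting \eqref{eq:main}.

The almost-sure statement follows from Borel--Cantelli for rational
$Q,K,\eps$, and from continuity in the coefficients of $Q$. \qed

\section{Covariance profiles and finite types}\label{sec:profiles}

\subsection{The outlier equation}

Assume the profile hypothesis. Choose $R_n\to0$ so slowly that
\begin{equation}\label{eq:cutoff}
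 \max_i\sum_{j\ne i}\E|v_{ij}|^2\one_{\{|v_{ij}|>R_n\}}=o(R_n^2).
\end{equation}
Every larger null sequence has the same property. Since the $v_{ij}$ are
centered, \eqref{eq:cutoff} gives $\max_i\sum_j|\mu_{ij}|\to0$. Thus the entries
$\mu_{ij}$ contribute $o(1)$ to $S$ in norm.

Condition as in the preceding proof. Suppose that there are $o(n)$ large pairs,
that each $S_k$ is thin, and that $\Xi_0\le K$ has conditional probability at
least $n^{-D_0}$. By \eqref{eq:cutoff},
\begin{equation}\label{eq:covconv}
 \max_i\sum_{j\ne i}\norm{\E z_{ij}z_{ij}^*-n^{-1}\Gamma(\theta_i,\theta_j)}\to0 .
\end{equation}
Strong convergence of $A$ embeds $M_q(\mathcal A)$ into the bounded matrix
sequences modulo null sequences. We call a representative a \emph{lift}. A fixed
pencil in $(A,X)$ has the form $H=H_0+S_B+Z$, where $H_0$ is a pencil in $A$ and
$S_B=\sum_kB_k\otimes S_k$. Let $H_\infty$ be its value at $(\mathsf a,x)$, and
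let $\eta_\infty$ be the covariance map of $\sum_kB_k\otimes x_k$. By
\eqref{eq:covconv}, \eqref{eq:cov} and the uniform continuity of $\Gamma$, the
map $\eta$ sends a lift of $y$ to a lift of $\eta_\infty(y)$.

In this section, generic sequences are taken with respect to all the typical
statements above, for rational pencils, for the system $\bigoplus_kZ_{k,e}$,
and for coefficients that are rational polynomials in $(A,S)$. By density, the
conclusions then hold for all pencils and lifts.

\begin{proposition}[Outlier equation]\label{prop:outlier}
Along a generic sequence, and along each of its subsequences, the following
hold. Normalized traces of polynomials in $(A,X)$ converge to those in
$(\mathsf a,x)$. Every point of $\Spec H_\infty$ is a limit of eigenvalues of
$H$. A real $z\notin\Spec H_\infty$ is an accumulation point of $\Spec H$ if and
only if
\[
 \liminf_n s_{\min}\bigl(G^{-1}-S_B-\Delta(G)\bigr)=0,
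\]
where $s_{\min}$ is the least singular value and $G$ is a self-adjoint lift of
$g=\sE_{\mathcal A}(z-H_\infty)^{-1}$.
\end{proposition}

\begin{proof}
Treat the $S_k$ as defects in Proposition~\ref{prop:local}(a). The
deterministic term there is a lift of the corresponding $\mathcal A$-valued
moment, and thin sequences have vanishing normalized trace. Together with the
trace comparison in Theorem~\ref{thm:main}, this proves the first assertion.
The second follows because the limiting trace is faithful.

For the third, let $V\ge0$ lift $\sE_{\mathcal A}(z-H_\infty)^{-2}$, and put
$Y=1+\eta(V)$. Lifting \eqref{eq:dyson} gives
\[
 G^{-1}=z-H_0-\eta(G)+o(1),\qquad\eta(GYG)=Y-1+o(1).
\]
The defect $\delta=S_B+\Delta(G)$ satisfies $\delta GL\to0$ by
Lemma~\ref{lem:wick}(i). With $\hH=H_0+S_B+\cZ$, \eqref{eq:factor} therefore
gives
\[
 z-\hH=(1-GL)^*(G^{-1}-\delta)(1-GL)+o(1).
\]
The outer factors are bounded and have bounded inverses, as in
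Lemma~\ref{lem:stable}. Proposition~\ref{prop:pencil} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:profile}}

Suppose that an assertion fails on an event $\cE$ of positive probability on
which $\max|v_{ij}|\to0$. We may delete the diagonal. By Egorov's theorem, we
may shrink $\cE$ and enlarge $R_n$ so that on $\cE$ there are no large pairs for
large $n$. Condition on the absence of large pairs, so that $S\to0$. By
Borel--Cantelli, an event that is negligible under these conditional laws
occurs only finitely often, almost surely on $\cE$.

\paragraph{Part (a).}
Assume $\eps_0\le2$. Then $\sum_j\E|z_{ij}|^4=O(n^{-\eps_0/2})$ uniformly in
$i$. Use the scalar case of (I3), as in Lemma~\ref{lem:bennett}, together with
\eqref{eq:diag}. Outside negligible events, $\Xi_0\le\sigma^2+1$, and
$\Delta(b)$ is arbitrarily small for each bounded deterministic $b$. So almost
every outcome in $\cE$ is generic and has $S_B+\Delta(G)\to0$. By
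Proposition~\ref{prop:outlier}, the accumulation points of $\Spec H$ are exactly
the points of $\Spec H_\infty$. Lemma~\ref{lem:lin} gives strong convergence, a
contradiction.

\paragraph{Part (b): sufficiency.}
Either side of the equivalence implies bounded row norms. We may therefore
shrink $\cE$ so that $\Xi_0\le K$ on it for large $n$. Almost every outcome in
$\cE$ is then generic, and we prove the equivalence for such an outcome.

Here $\mathcal A=\C^r$, with minimal projections $p_a$. Fix a pencil and a real
$z\notin\Spec H_\infty$, and write $g=\sum_ag_a\otimes p_a$. Define
$B_\alpha^{ac}=\sum_k(\Gamma^{ac})^{1/2}_{k\alpha}B_k$. Then
$B_\alpha^{ca}=(B_\alpha^{ac})^*$ and
\[
 \eta_\infty(y)_a=\sum_{c,\alpha}\pi_cB_\alpha^{ac}y_cB_\alpha^{ca}.
\]
By \eqref{eq:dyson}, there are $y\ge1$ and $\rho<1$ with
$\eta_\infty(gyg)\le\rho^2y$. In terms of the norms $|u|_a=|y_a^{1/2}u|$ on
$\C^q$, this says
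\begin{equation}\label{eq:lyap}
 \sum_{c,\alpha}\pi_c\,|g_cB_\alpha^{ca}u|_c^2\le\rho^2|u|_a^2 .
\end{equation}
Take the lift $G=\bigoplus_ig_{\theta_i}$. Up to $o(1)$, the matrix $\Delta(G)$
is block diagonal, and its block at a vertex $i$ of type $a$ is
\[
 \Delta_i=\sum_{c,\alpha,\beta}(D_i^c)_{\alpha\beta}
 B_\alpha^{ac}g_cB_\beta^{ca}.
\]
Cauchy--Schwarz and two applications of \eqref{eq:lyap} give
\[
 |g_a\Delta_iu|_a^2
 \le\kappa_i^2\sum_{c,\alpha,\beta}\pi_a\pi_c\,
 |g_aB_\alpha^{ac}g_cB_\beta^{ca}u|_a^2
 \le\kappa_i^2\rho^4|u|_a^2 .
\]
If $\limsup\max_i\kappa_i\le1$, the matrices $g_a^{-1}-\Delta_i$ thus have
uniformly bounded inverses for large $n$. Proposition~\ref{prop:outlier} and
Lemma~\ref{lem:lin} give strong convergence.

\paragraph{Part (b): necessity.}
Suppose that, along a subsequence, vertices $i=i_n$ of type $a$ satisfy
$D_i^c\to D^c$ for all $c$ and $\kappa_i\to\kappa>1$. Use the letters
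\[
 x_\alpha^{a'c}=\sum_k(\Gamma^{a'c})^{-1/2}_{\alpha k}\,p_{a'}x_kp_c ,
\]
whose adjoints are $x_\alpha^{ca'}$. Define Wick polynomials in letters $u_j$ by
$\Wk()=1$, $\Wk(u_1)=u_1$, and
\[
 \Wk(u_1,\dots,u_k)=u_1\Wk(u_2,\dots,u_k)
 -\sE_{\mathcal A}[u_1u_2]\Wk(u_3,\dots,u_k).
\]
These are fixed polynomials in $(\mathsf a,x)$. Put
$t(c,\alpha,\beta)=\overline{D^c_{\alpha\beta}}/(\kappa\pi_a\pi_c)$. Then
$\sum\pi_a\pi_c|t(c,\alpha,\beta)|^2=1$ and
$\sum t(c,\alpha,\beta)D^c_{\alpha\beta}=\kappa$. Summing over all indices, set
\[
 Q_k=\sum\Bigl(\prod_{j=1}^kt(c_j,\alpha_j,\beta_j)\Bigr)
 \Wk\bigl(x_{\alpha_1}^{ac_1},x_{\beta_1}^{c_1a},\dots,
 x_{\alpha_k}^{ac_k},x_{\beta_k}^{c_ka}\bigr).
\]

In the Fock realization (I2), each letter is $u=l(u)+l(u^*)^*$, and
$\Wk(u_1,\dots,u_{2k})$ is the sum over $0\le j\le2k$ of
\[
 l(u_1)\cdots l(u_j)\,l(u_{j+1}^*)^*\cdots l(u_{2k}^*)^* .
\]
By \eqref{eq:cov}, the row formed by all the operators
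$\pi_{a'}^{-1/2}l(x_\alpha^{a'c})$ is a partial isometry. For fixed $j$, the
corresponding part of $Q_k$ is therefore the product of a contractive row, a
scalar matrix, and a contractive column. Each vertex of the type path
$a,c_1,a,\dots,c_k,a$, except the one in position $j$, contributes the square
root of its proportion to the entries of that matrix. Its Hilbert--Schmidt norm
is thus at most $(\min_c\pi_c)^{-1/2}$. Hence
\begin{equation}\label{eq:haagerup}
 \norm{Q_k(\mathsf a,x)}\le(2k+1)(\min_c\pi_c)^{-1/2}.
\end{equation}

In the quenched model, each letter is $L(u)+L(u^*)^*+o(1)$, where $L(u)$ is its
creation part. Let $\delta(u,u')$ be the diagonal matrix obtained by subtracting
from $L(u^*)^*L(u')$ the diagonal lift of $\sE_{\mathcal A}[uu']$. By
Lemma~\ref{lem:wick}(i), $\delta(u,u')L(u'')\to0$. The defining recursion then
shows, by induction on $k$, that in the quenched model
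\[
 \Wk(u_1,\dots,u_k)\,\iota=\sum_{j\equiv k\ (\mathrm{mod}\ 2)}
 L(u_1)\cdots L(u_j)\,\iota\;
 \delta(u_{j+1},u_{j+2})\cdots\delta(u_{k-1},u_k)+o(1).
\]
The $(i,i)$ entry of $\delta(x_\alpha^{ac},x_\beta^{ca})$ tends to
$D^c_{\alpha\beta}$. Consequently $(\sE Q_k(A,\cX))_{ii}\to\kappa^k$, and
Theorem~\ref{thm:main} gives $\limsup_n\norm{Q_k(A,X)}\ge\kappa^k$. For large $k$
this exceeds \eqref{eq:haagerup}, so strong convergence fails. \qed

\section{Consequences and scope}\label{sec:consequences}

\subsection{Proof of Theorem~\ref{thm:critical}}

Both ensembles satisfy the profile hypothesis with one type, $\Gamma=I$, and
$x=s$. In the setting of Proposition~\ref{prop:outlier}, put
$\Sigma_i=\sum_jz_{ij}z_{ij}^*$. Let $\widetilde X_k$ be
$\bigoplus_is_k^{\Sigma_i}$ with $S_k$ added on the span of the $n$ vacuum
vectors. We claim that, along a generic sequence,
\begin{equation}\label{eq:twolevel}
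 \norm{Q(X)}-\norm{Q(\widetilde X)}\to0 .
\end{equation}
Let $\widetilde H$ be the value of a pencil at $\widetilde X$. It is a
finite-rank perturbation of $n$ copies of $H_\infty$. The spectrum of $H_\infty$
is entirely essential, because $M_q\otimes W^*(s)$ has no minimal projection.
Hence $\Spec H_\infty\subset\Spec\widetilde H$. For $z\notin\Spec H_\infty$, the
Schur complement of $z-\widetilde H$ on the vacuum vectors is
\[
 z-H_0-S_B-\bigoplus_i\sum_{k,l}(\Sigma_i)_{kl}B_kgB_l
 =G^{-1}-S_B-\Delta(G)+o(1).
\]
Proposition~\ref{prop:outlier} and Lemma~\ref{lem:lin} prove
\eqref{eq:twolevel}. By the selection principle, \eqref{eq:twolevel} also holds
in conditional probability whenever $\Xi_0\le K$ with probability tending to
one.

\paragraph{Critical sparsity.}
Choose $R_n$ larger than every possible $|v_{ij}|$, so that $S=0$. Let
$\alpha_i\in[0,\infty)^d$ be the vector of degrees of $i$ divided by $np_n$, and
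put $\mathcal D_b=\{\alpha:\sum_kh(\alpha_k)\le1/b\}$. The binomial large
deviation estimate gives
\[
 \PP(\alpha_i\in O)=n^{-b\inf_{\alpha\in O}\sum_kh(\alpha_k)+o(1)}
\]
for each nonempty relatively open box $O\subset[0,\infty)^d$. By this estimate,
the Chernoff bound and a union bound, all $\alpha_i$ lie in any given
neighborhood of $\mathcal D_b$ with probability tending to one.

Conversely, by convexity, $\mathcal D_b$ is the closure of the set where
$\sum_kh(\alpha_k)<1/b$. Take a box about a point of this set, and a set of
$\lfloor n/\log n\rfloor$ vertices. Their degree vectors toward the remaining
vertices are independent and obey the same estimate. With probability tending
to one, some vertex of the set has its vector in the box. The edges within the
set are independent of this choice, and change its degrees by $O(1)$ in
probability. Thus $\{\alpha_i\}_{i\le n}\to\mathcal D_b$ in Hausdorff distance,
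in probability.

With probability $1-O(n^3p_n^4)$, no vertex meets two edges that each belong to
more than one graph. Hence $\max_i\norm{\Sigma_i-\diag(\alpha_i)}\to0$ in
probability. The norm formula follows from \eqref{eq:twolevel} and the norm
continuity of $\Sigma\mapsto s^\Sigma$.

We also obtain $\max_i\kappa_i^2\to\max_{\mathcal D_b}\sum_k(\alpha_k-1)^2$. The
function
\[
 h(1+t)/t^2=\int_0^1\frac{1-u}{1+ut}\,du
\]
is decreasing. If $1/b\le h(2)$, then every $\alpha\in\mathcal D_b$ has all
$\alpha_k\le2$, and so $\sum_k(\alpha_k-1)^2\le\sum_kh(\alpha_k)/h(2)\le1$. If
$1/b>h(2)$, then $\mathcal D_b$ contains $(\alpha_1,1,\dots,1)$ for some
$\alpha_1>2$. Since $h(2)=\log4-1$, the threshold follows from
Theorem~\ref{thm:profile}(b) by passing to almost surely convergent
subsequences.

\paragraph{Critical tails.}
The cutoff $R_n=1/\log n$ satisfies \eqref{eq:cutoff}. Each pair is large with
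probability $O(n^{-2}\log^4n)$. With probability tending to one, there are at
most $\log^5n$ large pairs and they are vertex-disjoint. The largest entry is
tight. Outside an event of arbitrarily small probability, the conditionings
therefore make $S$ thin. Since $\xi$ has a third moment, the Bennett estimate in
the proof of Theorem~\ref{thm:profile}(a) gives $\max_i\norm{\Sigma_i-I}\to0$ in
probability. Up to $o(1)$, the tuple $\widetilde X$ is thus a direct sum of
copies of $s$ and of the tuples $s^{[v_{ij}]}$ over large pairs. By
\eqref{eq:twolevel}, in probability,
\[
 \norm{Q(X)}-\max\Bigl\{\norm{Q(s)},\
 \max_{i<j,\ |v_{ij}|>R_n}\norm{Q(s^{[v_{ij}]})}\Bigr\}\longrightarrow0 .
\]
Outside each ball about the origin, the point process $(v_{ij})_{i<j}$ converges
in distribution to $\mathcal P$. The function $v\mapsto\norm{Q(s^{[v]})}$ is
continuous and equals $\norm{Q(s)}$ at zero. This proves (b). \qed

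\subsection{Scope}

Theorem~\ref{thm:critical} shows that a comparison model must retain both kinds
of realized data. In (b) the large entries can make the limit random. In (a) all
entries vanish, yet below the threshold their covariance does not determine the
limit.

Our results concern fixed polynomials and fixed coefficient dimension. We do
not address the growing coefficients available for Gaussian ensembles
\cite{CGvH}. We give no rate for the differences in \eqref{eq:main}, and no
statement when both $\norm X$ and $\norm\cX$ diverge. The Hilbert--Schmidt
criterion is proved when the type projections are the only companions. For
general companions, Proposition~\ref{prop:outlier} takes its place.

\appendix
\section{Precise forms of the external inputs}\label{app:inputs}

\paragraph{(I1) Linearization \cite[Section~2]{HT}.}
Let $y,y'$ be self-adjoint tuples in unital $C^*$-algebras. Suppose that the
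spectrum of every pencil at $y'$ is contained in its spectrum at $y$. Then
$y_k\mapsto y_k'$ extends to a unital $*$-homomorphism between the generated
$C^*$-algebras.

\paragraph{(I2) Operator-valued semicircular families \cite{Shl99}.}
A completely positive covariance $(\eta_{kl})$ on $\mathcal A$ is realized on a
Fock module by $x_k=l_k+l_k^*$, where $l_k^*yl_l=\eta_{kl}(y)$. Suppose that
$\varphi$ is a faithful trace, that the covariance extends normally to the von
Neumann algebra it defines, and that
$\varphi(\eta_{kl}(y)y')=\varphi(y\eta_{lk}(y'))$. These conditions hold for
\eqref{eq:cov}. Then $\varphi\circ\sE_{\mathcal A}$ is a faithful trace on the
generated algebra. If $w$ is an operator-valued semicircular element with
covariance $\eta$, and $H_0$ is a self-adjoint element of the base algebra, then
for nonreal $z$ the expectation $G$ of $(z-H_0-w)^{-1}$ satisfies
$G^{-1}=z-H_0-\eta(G)$; see also \cite{Leh,HT}.

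\paragraph{(I3) Matrix Bennett inequality \cite[Theorem~6.1]{Tro}.}
Let $\xi_j$ be independent centered Hermitian $N\times N$ matrices with
$\norm{\xi_j}\le r$ and $\norm{\sum_j\E\xi_j^2}\le w$. Then, for $t>0$,
\[
 \PP\Bigl(\lambda_{\max}\Bigl(\sum_j\xi_j\Bigr)\ge t\Bigr)
 \le N\Bigl(\frac{ew}{rt}\Bigr)^{t/r}.
\]

\paragraph{(I4) Finner's inequality \cite{Fin}.}
Let $f_i\ge0$ be functions of independent random variables, each of which
affects at most two of the $f_i$. Then
$\E\prod_if_i\le\prod_i(\E f_i^2)^{1/2}$.

\end{document}
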